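# Prequential Category Tests without the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test of a probabilistic prediction is prequential if it uses only the realized outcomes and the forecasts made along them. We construct, in ZFC, a deterministic and universally measurable prequential test that passes the true distribution with probability 1. Every randomized prediction fails it, with probability 1, on a set of realizations that is category II in every cylinder. The complement of this set is a union of fewer than $\operatorname{cov}(\mathcal M)$ nowhere dense sets, so under the continuum hypothesis or Martin's axiom it is category I. With a second construction, for which joint measurability is not claimed, we show that whenever $2^{\aleph_0}\le\aleph_2$ some prequential test passes the truth and fails every randomized prediction at each realization outside a category I set. Whether this last conclusion holds in ZFC alone is left open. **JEL Classification:** C12, C53, D83

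## 1 Introduction

A potential expert announces the distribution of a stochastic process, and a tester who has no prior must judge the announcement from one realization. Calibration tests pass the true distribution, but a non-expert who randomizes can also pass them at every realization (Foster and Vohra (1998), Lehrer (2001)). Dekel and Feinberg (2005) showed that this is not true of all tests. They gave a random test that every randomized prediction fails on an uncountable set of realizations. Their main result is that, under the continuum hypothesis, this set can be made category II.¹

Dekel and Feinberg (2006) dispensed with the tester's randomization, still assuming the continuum hypothesis. Olszewski and Sandroni (2009) then gave an explicit test, in ZFC, that every randomized prediction fails on a residual set. Their test consults the probabilities of histories that never occur. It therefore violates Dawid's (1984) prequential principle, and cannot be applied to a forecaster who only reports each day the probability of the next outcome.

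Much less is known for prequential tests. Shmaya (2008) proved that every Borel prequential test that passes the truth can be manipulated. He also used the axiom of choice to obtain a non-Borel one that cannot. Sandroni and Shmaya (2013) obtained a large failure set by admitting only exchangeable distributions. Olszewski and Sandroni (2009, Propositions 3 and 4) gave a random prequential test with a residual failure set, but the set depends on the tester's draw, and a non-expert can still pass with probability close to 1 at each fixed realization. Finally, the Lusin set construction of Dekel and Feinberg can be made prequential, since it asks only whether the realization is an atom. However, a Lusin set is never residual, and its existence is not provable in ZFC. When all distributions are admitted, we know of no deterministic prequential test with category II failure sets in ZFC, and of none with residual failure sets under any hypothesis.

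This paper provides both. Proposition 5 gives, in ZFC, a deterministic prequential category test that every randomized prediction fails on a set that is category II in every cylinder. This removes the continuum hypothesis and the randomization from the main result of Dekel and Feinberg, while restricting what the tester observes. The test is universally measurable, although by Shmaya's theorem it cannot be Borel. Under the continuum hypothesis, and more generally if $\operatorname{add}(\mathcal M)=\operatorname{cov}(\mathcal M)$, its failure sets are residual. Proposition 9 reaches residual failure sets by another route when all sets of fewer than $2^{\aleph_0}$ reals are null. Together the two cover every case in which $2^{\aleph_0}\le\aleph_2$. In all these cases the failure sets of Olszewski and Sandroni are matched using only the forecasts along the realized path. We do not match them in ZFC alone, and our tests, unlike theirs, use the axiom of choice.

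The idea is to keep a well-ordered list of *challenges*. A challenge names, after every history, one finite continuation. The tester finds the first challenge whose occurrences the forecasts anticipated only finitely often, and rejects if that challenge occurred infinitely often. The list is long enough to contain, for each randomized prediction, a challenge that it almost never anticipates. It is short enough that a true expert effectively faces only countably many challenges. Both properties hold at the same length, $\operatorname{cov}(\mathcal M)$, by results of Bartoszyński (1987) and Miller (1981).²

¹ A set is category I if it is a countable union of nowhere dense sets, category II otherwise, and residual if its complement is category I.

² Rejecting on a dense family of small cylinders follows Olszewski and Sandroni (2009), and averaging the randomized prediction follows Dekel and Feinberg (2005). Selecting the first member of a well-ordering that fits the data is reminiscent of Hardin and Taylor (2008).

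## 2 Prequential tests and manipulation: definitions

Let $\Omega=\{0,1\}^{\mathbb N}$ with the product topology, and let $H$ be the set of finite histories. For $\sigma\in H$ we write $|\sigma|$ for its length and $[\sigma]$ for the cylinder of its infinite extensions. The first $n$ outcomes of $\omega$ are denoted by $\omega|n$. The space $\Delta(\Omega)$ of Borel probability measures is compact and metrizable in the weak\* topology, and each map $P\mapsto P[\sigma]$ is continuous. All measures are taken to be completed.

A *test* is a map $t:\Delta(\Omega)\to2^\Omega$, where $t(P)$ is the set of realizations at which the prediction $P$ passes. Following Dekel and Feinberg, $t$ is a *category test* if

$$P(t(P))=1\ \text{ and }\ t(P)\text{ is category I, for every }P\in\Delta(\Omega).\tag{1}$$

We call $t$ *Borel* if its graph $\{(\omega,P)\mid\omega\in t(P)\}$ is a Borel set. We call it *universally measurable* if the graph is measurable for every Borel probability measure on $\Omega\times\Delta(\Omega)$.

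The *likelihood sequence* of $P$ along $\omega$ is $\ell_\omega(P)=(P[\omega|n])_{n\in\mathbb N}\in[0,1]^{\mathbb N}$. Given $\omega$, it carries the same information as the next-period forecasts made along $\omega$, for as long as these are defined. A test is *prequential* if

$$\ell_\omega(P)=\ell_\omega(Q)\quad\text{implies}\quad\big(\omega\in t(P)\iff\omega\in t(Q)\big).\tag{2}$$

A *randomized prediction* is a measure $\mu\in\Delta(\Delta(\Omega))$. Its center of gravity is $\bar\mu\in\Delta(\Omega)$, given by $\bar\mu(E)=\int P(E)\,d\mu(P)$. We say that $\mu$ *fails at* $\omega$ if

$$\mu(\{P\mid\omega\in t(P)\})=0,\tag{3}$$

and that $\mu$ *fails uniformly on* $S\subset\Omega$ if

$$\mu(\{P\mid S\cap t(P)=\emptyset\})=1.\tag{4}$$

Condition (3) is the notion used by Olszewski and Sandroni. Condition (4) is the one used by Dekel and Feinberg, and it implies (3) at every $\omega\in S$.

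Write $\mathfrak c=2^{\aleph_0}$. Let $\kappa=\operatorname{cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\Omega$. Let $\operatorname{add}(\mathcal M)$ be the least number of category I sets whose union is category II. Then

$$\aleph_1\le\operatorname{add}(\mathcal M)\le\kappa\le\mathfrak c.$$

All four cardinals are equal under the continuum hypothesis, and the last three are equal under Martin's axiom. The values of $\kappa$ and $\operatorname{add}(\mathcal M)$ are the same in every nonempty Polish space without isolated points, since each has a dense $G_\delta$ subset homeomorphic to $\mathbb N^{\mathbb N}$.

A subset of $\Omega$ or of $\Delta(\Omega)$ is *thin* if it is a union of fewer than $\kappa$ nowhere dense sets. The complement of a thin set is category II in every nonempty open set, since otherwise that open set would be covered by fewer than $\kappa$ nowhere dense sets. If $\operatorname{add}(\mathcal M)=\kappa$, the thin sets are exactly the category I sets.

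## 3 Preliminary results

We use the following characterization of $\kappa$ (Bartoszyński (1987); see also Theorem 1.2 in Bartoszyński and Shelah (1992)).

**Bartoszyński's theorem.** *The cardinal $\kappa$ is the least size of a family $\mathcal E\subset\mathbb N^{\mathbb N}$ such that for every $g\in\mathbb N^{\mathbb N}$ some $e\in\mathcal E$ satisfies $e(n)\ne g(n)$ for all but finitely many $n$.*

A *challenge* is a function $x:H\to\mathbb N$. It assigns to each history $\sigma$ the cylinder

$$C_x(\sigma)=[\sigma0^{x(\sigma)}1],$$

in which $\sigma$ is followed by $x(\sigma)$ zeros and then a one. We say that $P$ *anticipates $x$ at $\sigma$* if $P(C_x(\sigma))>4^{-|\sigma|}$. Define

$$G_x=\{\omega\mid\omega\in C_x(\sigma)\text{ for infinitely many }\sigma\},\tag{5}$$

$$F_x=\{(\omega,P)\mid\text{for only finitely many }\sigma,\ \omega\in C_x(\sigma)\text{ and }P\text{ anticipates }x\text{ at }\sigma\}.\tag{6}$$

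**Lemma 1** *For every challenge $x$:*

*(a) $G_x$ is a dense $G_\delta$ subset of $\Omega$, and $F_x$ is an $F_\sigma$ subset of $\Omega\times\Delta(\Omega)$;*

*(b) whether $(\omega,P)\in F_x$ is determined by $\omega$ and $\ell_\omega(P)$;*

*(c) $P(\{\omega\in G_x\mid(\omega,P)\in F_x\})=0$ for every $P$.*

**Proof.** We have $G_x=\bigcap_n\bigcup_{|\sigma|\ge n}C_x(\sigma)$, and each of these unions is open and dense. The complement of $F_x$ is the set of points that lie in infinitely many of the open sets $C_x(\sigma)\times\{P\mid P(C_x(\sigma))>4^{-|\sigma|}\}$, so it is a $G_\delta$. This proves (a).

If $\omega\in C_x(\sigma)$ then $C_x(\sigma)=[\omega|n]$ for $n=|\sigma|+x(\sigma)+1$, which gives (b).

A realization in the set in (c) lies in infinitely many cylinders $C_x(\sigma)$ with $P(C_x(\sigma))\le4^{-|\sigma|}$. Since $\sum_{\sigma\in H}4^{-|\sigma|}=2$, the Borel–Cantelli lemma applies. ∎

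The next lemma supplies the list. The coding by blocks in its proof is a standard device from Bartoszyński's work.

**Lemma 2** *There are challenges $(x_\beta)_{\beta<\kappa}$ such that for every $\mu\in\Delta(\Delta(\Omega))$ there is $\delta<\kappa$ for which the Borel set*

$$\mathcal P_\delta=\{P\mid P\text{ anticipates }x_\delta\text{ at only finitely many }\sigma\}$$

*satisfies $\mu(\mathcal P_\delta)=1$.*

**Proof.** Let $\mathcal E=\{e_\beta\mid\beta<\kappa\}$ be a family as in Bartoszyński's theorem. Partition $\mathbb N$ into finite sets $I_\sigma$, $\sigma\in H$, with $|I_\sigma|=16^{|\sigma|}$. Fix injections $c_\sigma:\mathbb N^{I_\sigma}\to\mathbb N$, and put $x_\beta(\sigma)=c_\sigma(e_\beta|_{I_\sigma})$.

Given $\mu$, let

$$A_\sigma=\{u\in\mathbb N^{I_\sigma}\mid\bar\mu[\sigma0^{c_\sigma(u)}1]>16^{-|\sigma|}\}.$$

The cylinders $[\sigma0^m1]$, $m\in\mathbb N$, are disjoint, so $|A_\sigma|\le|I_\sigma|$. We can therefore assign distinct points $i_u\in I_\sigma$ to the functions $u\in A_\sigma$. Do this for every $\sigma$, set $g(i_u)=u(i_u)$, and set $g=0$ at all other points.

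Choose $\delta$ such that $e_\delta$ agrees with $g$ at only finitely many points. If $e_\delta|_{I_\sigma}\in A_\sigma$, then $e_\delta$ agrees with $g$ somewhere in $I_\sigma$. Hence $\bar\mu(C_{x_\delta}(\sigma))\le16^{-|\sigma|}$ for all but finitely many $\sigma$. For these $\sigma$, Markov's inequality gives

$$\mu(\{P\mid P\text{ anticipates }x_\delta\text{ at }\sigma\})\le4^{|\sigma|}\cdot16^{-|\sigma|}=4^{-|\sigma|}.$$

The Borel–Cantelli lemma now yields $\mu(\mathcal P_\delta)=1$. ∎

Fix this list, and write $G_\beta$ and $F_\beta$ for $G_{x_\beta}$ and $F_{x_\beta}$. By (6),

$$\Omega\times\mathcal P_\delta\subset F_\delta.\tag{7}$$

The protection of the true expert rests on the next lemma, which is proved in the appendix. Part (a) extends to arbitrary measures a result of Miller (1981): a union of fewer than $\kappa$ closed Lebesgue null sets is null.

**Lemma 3** *Let $\pi$ be a Borel probability measure on a compact metric space $Z$.*

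*(a) If $(E_i)_{i\in I}$ are $F_\sigma$ sets and $|I|<\kappa$, there is a countable $J\subset I$ such that $\bigcup_{i\in I}E_i\setminus\bigcup_{i\in J}E_i$ is $\pi$-null.*

*(b) Let $\delta<\kappa$, let $(E_\beta)_{\beta\le\delta}$ be $F_\sigma$ sets with $\pi(E_\delta)=1$, and put $D_\beta=E_\beta\setminus\bigcup_{\gamma<\beta}E_\gamma$. Then each $D_\beta$ is $\pi$-measurable, and $\pi(\bigcup_{\beta\in J}D_\beta)=1$ for some countable set $J$ of ordinals $\beta\le\delta$.*

We also need an elementary test that makes the sets $t(P)$ category I. For $P\in\Delta(\Omega)$ define a challenge and a test by

$$x^P(\sigma)=\min\{m\mid P[\sigma0^m1]\le4^{-|\sigma|}\},\qquad t_0(P)=\Omega\setminus G_{x^P}.\tag{8}$$

Since the cylinders $[\sigma0^m1]$ are disjoint, $x^P(\sigma)<4^{|\sigma|}$.

**Lemma 4** *The test $t_0$ is a Borel prequential category test.*

**Proof.** The prediction $P$ never anticipates $x^P$, so $P(G_{x^P})=0$ by Lemma 1(c). By Lemma 1(a), $t_0(P)$ is category I. The sets $\{P\mid x^P(\sigma)=m\}$ are Borel, so $t_0$ is Borel. Finally,

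$$P[\sigma0^j1]=P[\sigma0^j]-P[\sigma0^{j+1}].\tag{9}$$

Using (9) for $j<m$, we see that whether $x^P(\sigma)=m$ is determined by the probabilities of the initial segments of $\sigma0^m1$. Hence whether $\omega\in C_{x^P}(\sigma)$ is determined by $\omega$ and $\ell_\omega(P)$. ∎

Calibration has a similar property (Belot (2013)). Like calibration, $t_0$ alone can be manipulated, by Shmaya's theorem.

## 4 Unmanipulable prequential category tests

**Proposition 5** *There is a universally measurable prequential category test $t$ such that every $\mu\in\Delta(\Delta(\Omega))$ fails uniformly on a set $S\subset\Omega$ whose complement is thin. In particular, $S$ is category II in every cylinder. If $\operatorname{add}(\mathcal M)=\operatorname{cov}(\mathcal M)$, then $S$ is residual.*

**Proof.** Applying Lemma 2 to the point mass at $P$ shows that every $P$ belongs to some $\mathcal P_\delta$. By (7) we may therefore define, for every pair $(\omega,P)$,

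$$b(\omega,P)=\min\{\beta<\kappa\mid(\omega,P)\in F_\beta\}.\tag{10}$$

Let

$$t_1(P)=\{\omega\mid\omega\notin G_{b(\omega,P)}\},\qquad t(P)=t_0(P)\cap t_1(P).\tag{11}$$

By Lemma 1(b), $b(\omega,P)$ depends only on $\omega$ and $\ell_\omega(P)$. So $t_1$ is prequential, and by Lemma 4 so is $t$. Each $t(P)$ is category I because it is contained in $t_0(P)$.

We next check measurability. Put $D_\beta=F_\beta\setminus\bigcup_{\gamma<\beta}F_\gamma$, the set on which $b=\beta$. Let $\pi$ be any Borel probability measure on $\Omega\times\Delta(\Omega)$. Lemma 2, applied to the marginal of $\pi$ on $\Delta(\Omega)$, and (7) give $\delta<\kappa$ with $\pi(F_\delta)=1$. By Lemma 3(b) there is a countable set $J$ such that the sets $D_\beta$, $\beta\in J$, are $\pi$-measurable and their union has measure 1. Outside a $\pi$-null set, the complement of the graph of $t_1$ therefore coincides with

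$$\bigcup_{\beta\in J}\big(D_\beta\cap(G_\beta\times\Delta(\Omega))\big).\tag{12}$$

This set is $\pi$-measurable. Since $t_0$ is Borel, $t$ is universally measurable.

To see that the true expert passes, fix $P$ and let $\pi$ be the product of $P$ with the point mass at $P$. As $D_\beta\subset F_\beta$, Lemma 1(c) shows that each set in the countable union (12) is $\pi$-null. Hence $P(t_1(P))=1$, and so $P(t(P))=1$. Thus $t$ is a category test.

Finally, let $\mu$ be a randomized prediction. Choose $\delta<\kappa$ with $\mu(\mathcal P_\delta)=1$, and set

$$S=\bigcap_{\beta\le\delta}G_\beta.\tag{13}$$

The complement of each $G_\beta$ is a countable union of closed nowhere dense sets. Since $\delta<\kappa$ and $\kappa$ is an uncountable cardinal, $\Omega\setminus S$ is a union of fewer than $\kappa$ closed nowhere dense sets.

Let $P\in\mathcal P_\delta$ and $\omega\in S$. By (7), $b(\omega,P)\le\delta$. By (13), $\omega\in G_{b(\omega,P)}$, so $\omega\notin t(P)$. Hence $S\cap t(P)=\emptyset$ for every $P\in\mathcal P_\delta$, which proves (4). The last two assertions follow from the properties of thin sets noted in Section 2. ∎

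The order of the list matters. Each challenge rejects the truth only on a null set, but a union of uncountably many null sets need not be null. The rule (10) consults one challenge for each pair $(\omega,P)$. Because the sets $F_\beta$ are $F_\sigma$, under any given measure that challenge almost surely belongs to a countable set.

**Remark 6** *The test $t$ is not Borel. If it were, its verdict would be a Borel function of the outcomes and forecasts, obtained by evaluating $t$ at the product measure that makes those forecasts. Shmaya's theorem would then give, for each $\varepsilon>0$, a randomized prediction that passes at every realization with probability at least $1-\varepsilon$. The individual sets $t(P)$ are always universally measurable. They are Borel if $\kappa=\aleph_1$, because $b(\cdot,P)$ is then bounded by a countable ordinal.*

The non-expert also fails under a large set of true distributions.

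**Corollary 7** *Let $t$ be the test of Proposition 5 and let $\mu\in\Delta(\Delta(\Omega))$. For every $\nu\in\Delta(\Omega)$ outside a thin subset of $\Delta(\Omega)$,*

$$(\nu\otimes\mu)(\{(\omega,P)\mid\omega\in t(P)\})=0.$$

**Proof.** Take $S$ as in (13), and write $\Omega\setminus S=\bigcup_{i\in I}K_i$ with $|I|<\kappa$ and each $K_i$ closed and nowhere dense. For $k\ge1$ the set $\{\nu\mid\nu(K_i)\ge1/k\}$ is closed. It is nowhere dense because the finitely supported measures on $\Omega\setminus K_i$ are dense in $\Delta(\Omega)$. The union of these sets over $i$ and $k$ is thin. For $\nu$ outside it, every $K_i$ is $\nu$-null, so $\nu(S)=1$ by Lemma 3(a). The graph of $t$ is disjoint from $S\times\mathcal P_\delta$, which has $\nu\otimes\mu$-measure 1. ∎

When $\operatorname{add}(\mathcal M)<\kappa$, a thin set need not be category I. Our second construction handles some of these cases by treating the non-expert's randomization itself as evidence against him. For given $\mu$ and $\omega$, let $\rho_\omega$ be the distribution of $\ell_\omega(P)$ when $P$ is drawn from $\mu$. We first show that $t_0$ already disposes of the atoms of $\rho_\omega$.

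**Lemma 8** *For every $\mu\in\Delta(\Delta(\Omega))$ there is a residual set $R\subset\Omega$ such that, for all $\omega\in R$ and all $P$, if $\ell_\omega(P)$ is an atom of $\rho_\omega$ then $\omega\notin t_0(P)$.*

**Proof.** Fix $k,n\ge1$. Say that $P$ and $Q$ *agree along* a history $\tau$ if they give the same probability to every initial segment of $\tau$, including $\tau$ itself. Call $P$ *heavy at $\tau$* if the predictions that agree with it along $\tau$ have $\mu$-measure at least $1/k$. Call $P$ *caught on $\tau$* if $\sigma0^{x^P(\sigma)}1$ is an initial segment of $\tau$ for some $\sigma$ with $|\sigma|\ge n$.

A prediction caught on $\tau$ is caught on every extension of $\tau$. By the proof of Lemma 4, two predictions that agree along $\tau$ are either both caught on $\tau$ or both not caught. Let $w(\tau)$ be the $\mu$-measure of the predictions caught on $\tau$. Call $\tau$ *good* if every prediction that is heavy at $\tau$ is caught on $\tau$.

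We claim that every history $\sigma$ has a good extension. We may assume $|\sigma|\ge n$. Let $\sigma^+=\sigma0^{4^{|\sigma|}}$. If $\sigma^+$ is good, we are done. Otherwise some $P$ is heavy at $\sigma^+$ and not caught on $\sigma^+$. Put $m=x^P(\sigma)<4^{|\sigma|}$ and $\sigma'=\sigma0^m1$.

Consider any $Q$ that agrees with $P$ along $\sigma^+$. It is not caught on $\sigma$. By (9) it satisfies $x^Q(\sigma)=m$, so it is caught on $\sigma'$. Since $P$ is heavy at $\sigma^+$, it follows that

$$w(\sigma')\ge w(\sigma)+1/k.$$

Now repeat the argument with $\sigma'$ in place of $\sigma$. As $w\le1$, the second alternative can occur at most $k$ times, which proves the claim.

The union $O_{k,n}$ of the cylinders of good histories is therefore open and dense. Let $R=\bigcap_{k,n}O_{k,n}$. Suppose that $\omega\in R$ and $\rho_\omega(\{\ell_\omega(P)\})\ge1/k$. Then, for this $k$, the prediction $P$ is heavy at every initial segment of $\omega$. For each $n$, one of these segments is good, so $\omega\in C_{x^P}(\sigma)$ for some $\sigma$ with $|\sigma|\ge n$. Hence $\omega\in G_{x^P}$. ∎

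The remaining step adapts Sierpiński's (1920) well-ordering counterexample to Fubini's theorem.

**Proposition 9** *Assume that every set of fewer than $\mathfrak c$ reals is Lebesgue null. Then there is a prequential category test $t'$ such that every $\mu\in\Delta(\Delta(\Omega))$ fails at each point of a residual subset of $\Omega$.*

**Proof.** Every non-atomic Borel probability measure on a compact metric space is Borel isomorphic to Lebesgue measure on $[0,1]$ (Kechris (1995), Theorem 17.41). Applying this to the non-atomic part of a measure, the assumption gives:

$(*)$ for any Borel probability measure on a compact metric space, a set of size less than $\mathfrak c$ that contains no atom is null.

Enumerate $\Omega=\{\omega_\alpha\mid\alpha<\mathfrak c\}$ and $\Delta(\Omega)=\{P_\alpha\mid\alpha<\mathfrak c\}$ without repetitions. For $\omega=\omega_\alpha$ let $L(\omega)=\{\ell_\omega(P_\gamma)\mid\gamma\le\alpha\}$, a set of size less than $\mathfrak c$. Define

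$$t'(P)=t_0(P)\cap\{\omega\mid\ell_\omega(P)\in L(\omega)\ \text{ or }\ P(\{\omega\})>0\}.\tag{14}$$

Since $P(\{\omega\})=\lim_nP[\omega|n]$, this test is prequential. Each $t'(P)$ is category I. If $P=P_\gamma$, then $t_0(P)\setminus t'(P)$ is contained in $\{\omega_\alpha\mid\alpha<\gamma\}$ and contains no atom of $P$. It is $P$-null by $(*)$, so $P(t'(P))=1$.

Given $\mu$, take $R$ from Lemma 8 and remove from it the countably many atoms of $\bar\mu$. The remaining set is residual. Let $\omega$ belong to it, and suppose that $\omega\in t'(P)$. By Lemma 8, $\ell_\omega(P)$ is not an atom of $\rho_\omega$. So either $P(\{\omega\})>0$, or $\ell_\omega(P)$ lies in

$$L(\omega)\setminus\{\text{atoms of }\rho_\omega\}.$$

The first event is $\mu$-null because $\int P(\{\omega\})\,d\mu(P)=\bar\mu(\{\omega\})=0$. The second is $\mu$-null by $(*)$ applied to $\rho_\omega$. This proves (3). ∎

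For $t'$ we claim neither universal measurability nor uniform failure on the residual set.

**Corollary 10** *If $2^{\aleph_0}\le\aleph_2$, there is a prequential category test such that every randomized prediction fails at each point of a residual set.*

**Proof.** If $\kappa=\aleph_1$, then $\operatorname{add}(\mathcal M)=\kappa$ and Proposition 5 applies. Otherwise $\kappa=\mathfrak c$. Lemma 3(a), applied to singletons, then shows that every set of fewer than $\mathfrak c$ reals is Lebesgue null, and Proposition 9 applies. ∎

The case left open is that in which $\operatorname{add}(\mathcal M)<\operatorname{cov}(\mathcal M)$ and some set of fewer than $\mathfrak c$ reals is not null. It requires $\mathfrak c\ge\aleph_3$. Even then, Proposition 5 shows that any Borel set of realizations at which a given randomized prediction does not fail is category I. Indeed, a category II Borel set is residual in some cylinder, and so it meets $S$.

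### 4.1 Finite approximations

Let $t$ be either of our tests and let $\varepsilon>0$. By regularity we can choose, for each $P$, a closed set $t_\varepsilon(P)\subset t(P)$ with $P(t_\varepsilon(P))\ge1-\varepsilon$. This set is nowhere dense, and a rejection by $t_\varepsilon$ occurs in finite time. Since $t_\varepsilon(P)\subset t(P)$, every failure statement above holds for $t_\varepsilon$ as well. This is the approximation argument of Dekel and Feinberg (2005).

We do not claim that $t_\varepsilon$ is prequential. Olszewski and Sandroni (2008) show that tests which pass the truth with high probability, and reject in finite time using only the predictions for the periods up to the rejection, can be manipulated. Our tests avoid that result by using the entire sequence of forecasts.

## 5 Appendix

**Proof of Lemma 3.** We first show that a union of fewer than $\kappa$ compact $\pi$-null sets is $\pi$-null. Fix a countable base of $Z$ that contains $\emptyset$ and is closed under finite unions. For each $n$, let $U_{n,0},U_{n,1},\dots$ list its members of measure less than $2^{-n}$, with repetitions allowed.

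By outer regularity and compactness, each compact null set $K$ has a function $f_K\in\mathbb N^{\mathbb N}$ with $K\subset U_{n,f_K(n)}$ for all $n$. Given fewer than $\kappa$ such sets, Bartoszyński's theorem provides a function $g$ that agrees with each $f_K$ at infinitely many points. All the sets are then contained in

$$\bigcap_k\bigcup_{n\ge k}U_{n,g(n)},$$

which is null.

For (a), choose a countable $J\subset I$ that maximizes $\pi(\bigcup_{i\in J}E_i)$. The maximum is attained because a countable union of countable sets is countable. Put $B=\bigcup_{i\in J}E_i$. Then $\pi(E_i\setminus B)=0$ for every $i\in I$.

By inner regularity there are compact sets $K_m\subset Z\setminus B$, $m\in\mathbb N$, that cover $Z\setminus B$ up to a null set. Write $E_i=\bigcup_kE_{i,k}$ with each $E_{i,k}$ closed. The sets $E_{i,k}\cap K_m$ are compact and null. There are fewer than $\kappa$ of them, so their union is null. This union contains $\bigcup_{i\in I}E_i\setminus B$ up to a null set, which proves (a).

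For (b), put $V_\beta=\bigcup_{\gamma<\beta}E_\gamma$. By (a), each $V_\beta$ is measurable, and hence so is each $D_\beta=E_\beta\setminus V_\beta$. The sets $D_\beta$ are disjoint, so $J=\{\beta\le\delta\mid\pi(D_\beta)>0\}$ is countable. Let $D=\bigcup_{\beta\in J}D_\beta$.

We show by induction on $\beta\le\delta$ that $E_\beta\setminus D$ is null. By (a), $V_\beta$ is, up to a null set, a countable union of sets $E_\gamma$ with $\gamma<\beta$. So $V_\beta\setminus D$ is null by the induction hypothesis. The set $D_\beta$ is either null or contained in $D$. Since $E_\beta\subset V_\beta\cup D_\beta$, the induction is complete. Taking $\beta=\delta$ gives $\pi(D)=1$. ∎
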